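\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\calO}{\mathcal{O}}
\allowdisplaybreaks

\begin{document}
\title{Adam Can Reverse the Natural Policy Gradient:\\ Failure and Repair of Adaptive Sub-problem Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sample-based natural policy gradient (NPG) methods compute their update direction by running a stochastic solver on a convex quadratic sub-problem. Feng, Wei and Chen analyze their method NPG-HM with SGD as the solver, and mention that their experiments use ten steps of Adam instead. It is shown here that this substitution can turn ascent into descent. There is an MDP, with a smooth Fisher-non-degenerate policy, on which NPG-HM approaches the best value with SGD and the worst value with ten steps of Adam. The failure extends to AMSGrad, AdaGrad, RMSProp and signSGD, and tuning the decay rates after seeing the problem does not remove it. For $K$ steps of Adam or AMSGrad, it occurs in dimension $\calO(K\log K)$. For Adam, a single four-parameter instance defeats all sufficiently large $K$. Finally, an implicit dual averaging solver is shown to return an ascent direction on every sample path, for every $K$ and every nondecreasing adaptive preconditioner. With this solver, NPG-HM retains its $\widetilde{\calO}(\varepsilon^{-2})$ last-iterate sample complexity.
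\end{abstract}

\section{Introduction}
Reinforcement learning seeks a decision rule that earns a large cumulative reward in an unknown environment. The usual model is a Markov decision process (MDP) with states $s$, actions $a$, rewards in $[-1,1]$, discount factor $\gamma\in(0,1)$ and initial distribution $\rho$. A policy $\pi_\theta$ with $\theta\in\R^d$ induces a law $p_\theta$ on trajectories $\tau=(s^0,a^0,r^0,s^1,\dots)$, and the task is to maximize
\[
J(\theta)=\E_{\tau\sim p_\theta}\Big[\sum_{h\ge0}\gamma^hr^h\Big].
\]
We write $J^*$ for the optimal value over all policies.

Natural policy gradient~\cite{kakade} moves along $F(\theta)^{-1}u$, where $F(\theta)$ is the Fisher information matrix and $u$ estimates $\nabla J(\theta)$. This direction makes an acute angle with $u$, which is why a small step improves the policy. In practice it is replaced by the output $w$ of a few iterations of a stochastic solver.

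Feng, Wei and Chen~\cite{feng} combine NPG with Hessian-aided momentum and call the resulting method NPG-HM. The key point of their analysis is that a constant number of SGD iterations suffices for the sub-problem. In the training details of their Section~5, they add that all three NPG methods in the experiments use Adam~\cite{adam} in place of SGD, with ten iterations and learning rate $10^{-3}$. This paper settles whether that replacement is sound. It is not: even the sign of $\E\ip uw$ can be wrong.

\subsection{Related works}
\paragraph{Sub-problem solvers in NPG.}
SGD is the solver in \cite{agarwal,liu,feng}, and accelerated SGD is the solver in \cite{mondal}. The outputs of these solvers are linear in the right-hand side of the system, whereas that of Adam is not. The last-iterate analysis of Hessian-aided momentum goes back to Fatkhullin et al.~\cite{fatkhullin}. Recently, Naskar et al.~\cite[Corollary 3.6]{naskar} observed that the assumptions of \cite{feng}, imposed at every $\theta$, put every policy within the error floor of the global bound. That bound alone therefore cannot separate a good solver from a bad one, and we ask whether $J$ actually rises or falls.

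\paragraph{Non-convergence of Adam.}
Reddi et al.~\cite{reddi} gave convex problems on which Adam has the wrong limit, and proposed AMSGrad as a remedy. Wang and Klabjan~\cite{wang} gave strongly convex examples of divergence. Zhang et al.~\cite{zhang} proved divergence for small second-moment decay rates, and convergence to a neighborhood of the critical points when that rate is tuned after the problem is fixed. Dereich et al.~\cite{dereich} showed that asymmetric noise biases the limit, and bounded the bias when the iterates stay bounded. These counterexamples rest on one-dimensional effects, which cannot hold the iterate on the wrong side in the NPG sub-problem. Indeed, if $d=1$ and $uw\le0$, every sampled gradient has the correct sign. Our examples use the interaction between coordinates.

\paragraph{Sign-like methods on least squares.}
Two older ideas enter our constructions. Wilson et al.~\cite{wilson} used shared and private features to show that adaptive methods can generalize badly, and our first construction has a similar layout. Sign-based adaptive filters are known to be unstable for some regressors~\cite{dasgupta,sethares}, and our second construction borrows the pattern $(3,-1,-1)$ from that literature. See also \cite{karimireddy} for failures of signSGD. We know of no earlier result on reversal of the natural gradient or on its effect on the outer iteration.

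\subsection{Main contributions}
The results are summarized below and in Table~\ref{tab}.
\begin{itemize}
\item For any inner budget, one MDP makes NPG-HM approach the worst value with a whole class of adaptive solvers (Theorem~\ref{thm:short}). The class contains ten steps of Adam, as well as AMSGrad and AdaGrad.
\item For Adam, more inner iterations do not help. On a fixed four-parameter instance, the same failure occurs for all sufficiently large $K$ (Theorem~\ref{thm:long}).
\item Adaptive scaling is safe when it is used within implicit dual averaging (Theorem~\ref{thm:safe}), and NPG-HM then keeps its rate for every $K\ge1$ (Theorem~\ref{thm:rate}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{Solvers for the NPG sub-problem. The statements about NPG-HM refer to the instances constructed in this paper, on which $0\le J\le J^*$ and $J(\theta_1)=J^*/2$.}\label{tab}
\begin{tabular}{llll}
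\toprule
Solver & Inner iterations & $\ip uw$ & Value reached by NPG-HM\\
\midrule
SGD & any $K\ge1$ & positive in mean & $J^*$\\
Adam, AMSGrad & $8\le K\lesssim d/\log d$ & can be negative in mean & at most $\varepsilon J^*$\\
Adam, $d=4$ & all large $K$ & can be negative in mean & at most $\varepsilon J^*$\\
Algorithm~\ref{alg} & any $K\ge1$ & positive on every path & $J^*$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Paper organization}
Section~\ref{sec:pre} recalls NPG-HM and defines the solvers. Section~\ref{sec:main} states the results, and Section~\ref{sec:proof} derives them from a list of lemmas. Section~\ref{sec:con} concludes, and Section~\ref{sec:lem} proves the lemmas.

\section{Preliminaries}\label{sec:pre}
\subsection{The NPG sub-problem}
Let $x=\nabla\log\pi_\theta(a|s)$ be the score of a pair $(s,a)$ drawn from the discounted visitation distribution of $\pi_\theta$. Then $F(\theta)=\E[xx^\top]$. We keep the regularity conditions of \cite{feng}.

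\begin{assumption}\label{ass}
There are positive constants $M_g,M_h,\mu_F$ such that, for all $\theta,s,a$,
\[
\|\nabla\log\pi_\theta(a|s)\|^2\le M_g,\qquad \|\nabla^2\log\pi_\theta(a|s)\|\le M_h,\qquad F(\theta)\succeq\mu_FI.
\]
\end{assumption}

A solver receives $u$, starts from $w^0=0$, and draws independent scores $x_1,\dots,x_K$. Put
\[
f_k(w)=\tfrac12\ip{x_k}{w}^2-\ip uw,\qquad g^k=\nabla f_k(w^{k-1})=\ip{x_k}{w^{k-1}}x_k-u.
\]
The minimizer of $\E f_k$ is $F^{-1}u$. The SGD solver of \cite{feng} sets $w^k=w^{k-1}-\eta g^k$ with $\eta=1/(4M_g)$ and returns the average $w$ of $w^0,\dots,w^K$. Since $\E w^k=\eta\sum_{j<k}(I-\eta F)^ju$ and $0\preceq I-\eta x_kx_k^\top\preceq I$, it satisfies
\begin{equation}\label{eq:sgd}
\E\ip uw\ge\tfrac\eta2\|u\|^2,\qquad\|w\|\le K\eta\|u\|\qquad\text{for every }K\ge1.
\end{equation}

\subsection{NPG-HM}
Fix the number of outer iterations $T$ and the horizon $H=\lceil\log(T+20)/\log(1/\gamma)\rceil$. For a trajectory truncated at $H$, define
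\[
\Phi(\tau;\theta)=\sum_{h<H}\Big(\sum_{h\le i<H}\gamma^ir^i\Big)\log\pi_\theta(a^h|s^h),\qquad
\mathbf g=\nabla\Phi,\qquad \mathbf H=\nabla\Phi\,(\nabla\log p_\theta(\tau))^\top+\nabla^2\Phi .
\]
These are unbiased estimators of the gradient and Hessian of the truncated objective $J^H$. NPG-HM starts from $u_1=\mathbf g(\tau_1;\theta_1)$ and iterates
\begin{equation}\label{eq:hm}
u_t=\beta_t\mathbf g(\tau_t;\theta_t)+(1-\beta_t)\big(u_{t-1}+\mathbf H(\hat\tau_t;\hat\theta_t)(\theta_t-\theta_{t-1})\big),\qquad\theta_{t+1}=\theta_t+\alpha_tw_t.
\end{equation}
Here $\hat\theta_t$ is uniform on the segment between $\theta_{t-1}$ and $\theta_t$, the trajectories $\tau_t\sim p_{\theta_t}$ and $\hat\tau_t\sim p_{\hat\theta_t}$ are fresh, and $w_t$ is the output of the solver on $u_t$. The schedule is $\beta_t=20/(t+20)$ and $\alpha_t=\alpha_0\beta_t^{1/2}$.

We call $\alpha_0=\alpha_0(T)$ \emph{admissible} if $\alpha_0^2\log T\to0$ and $\alpha_0\sqrt T\to\infty$. The value prescribed in \cite[Theorem 3.1]{feng} is of order $1/H$, so it is admissible.

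\subsection{Scale-free solvers}
\begin{definition}\label{def}
A \emph{scale-free solver} with parameters $(K,\Gamma,\delta)$, where $\Gamma\ge1$ and $\delta\ge0$, updates each coordinate by
\[
w_i^k=w_i^{k-1}-\eta_k\frac{m_i^k}{\sigma_i^k+\delta_k}\qquad(0/0:=0),
\]
with deterministic $\eta_1\ge\dots\ge\eta_K>0$ and $\delta_k\in[0,\delta]$, subject to the following conditions.
\begin{itemize}
\item $m^k=\sum_{j\le k}a_{kj}g^j$, where the weights $0\le a_{k1}\le\dots\le a_{kk}$ sum to one.
\item $|m_i^k|/\Gamma\le\sigma_i^k\le\max_{j\le k}|g_i^j|$, with equality on the right if $g_i^1=\dots=g_i^k$.
\end{itemize}
The output $w$ is either $w^K$ or the average of $w^0,\dots,w^K$. With $D_k=\sum_{j\le k}\eta_j$, the \emph{reach} $D$ is correspondingly $D_K$ or the average of $D_0,\dots,D_K$.
\end{definition}

When $\delta=0$, the reach is the distance that a coordinate moves under a constant nonzero gradient of any size. On every path, $|w^k_i|\le\Gamma D_k$.

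Adam with decay rates $b_1\in[0,1)$ and $b_2\in(0,1)$ has $\eta_k=\eta$, $\delta_k=\delta$ and
\[
a_{kj}=\frac{(1-b_1)b_1^{k-j}}{1-b_1^k},\qquad(\sigma_i^k)^2=\sum_{j\le k}a'_{kj}(g_i^j)^2,\qquad a'_{kj}=\frac{(1-b_2)b_2^{k-j}}{1-b_2^k}.
\]
By the Cauchy--Schwarz inequality, $\sum_ja_{kj}|g^j_i|\le\Gamma\sigma^k_i$ with $\Gamma^2=\max_{k\le K}\sum_ja_{kj}^2/a'_{kj}$. This $\Gamma$ is bounded uniformly in $K$ if $b_1^2<b_2$. If $b_1\le b_2$, then $a_{kj}/a'_{kj}\le a_{kk}/a'_{kk}\le k$, so $\Gamma\le\sqrt K$.

AMSGrad takes a running maximum in the denominator and admits the same $\Gamma$. RMSProp is the case $b_1=0$ and $\eta_k=\eta/\sqrt{1-b_2^k}$. AdaGrad~\cite{duchi} is the case $m^k=g^k$, $a'_{kj}=1/k$ and $\eta_k=\eta/\sqrt k$. For signSGD, $m^k=g^k$ and $\sigma^k_i=|g^k_i|$.

\section{Reversal of the Natural Gradient and Its Repair}\label{sec:main}
\subsection{Failure of adaptive solvers}
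In this subsection, an \emph{instance} consists of an MDP, a policy class satisfying Assumption~\ref{ass}, and the initialization $\theta_1=0$. It has nonnegative rewards, $J^*>0$ and $J(\theta_1)=J^*/2$. The step size $\alpha_0$ is any admissible one.

\begin{theorem}\label{thm:short}
Fix $\gamma,\varepsilon\in(0,1)$, parameters $(K,\Gamma,\delta)$ and $D_{\min}>0$. There is an instance of dimension $d=\calO(\Gamma^2K\log(2\Gamma K))$ on which NPG-HM satisfies
\begin{equation}\label{eq:worst}
\limsup_{T\to\infty}\E J(\theta_T)\le\varepsilon J^*
\end{equation}
for every scale-free solver with these parameters and reach $D\ge\max\{4\eta_1,D_{\min}\}$. On the same instance, NPG-HM with any positive number of SGD iterations satisfies $\E J(\theta_T)\to J^*$.
\end{theorem}

\begin{remark}
Ten steps of Adam have reach $10\eta$ or $5\eta$, depending on the output rule, so the setting reported in \cite{feng} is covered. With $\Gamma=\sqrt K$, one instance works for all decay rates $b_1\le b_2$. Thus the problem may be fixed before these rates are tuned, which is the order of quantifiers advocated in \cite{zhang}.
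\end{remark}

\begin{remark}
The reversal does not require a large learning rate. For $\delta=0$, Lemma~\ref{lem:short} gives $\E\ip uw<0$ as soon as $D\ge4\eta_1$ and $D\ge C\Gamma^2\|u\|/M_g$, where $C$ is absolute. For Adam with $b_1^2<b_2$, the second condition only asks that $\eta K$ exceed a fixed multiple of the length of one SGD step.
\end{remark}

In Theorem~\ref{thm:short} the dimension grows with $K$. For Adam, one instance also defeats all large budgets.

\begin{theorem}\label{thm:long}
Fix $\gamma,\varepsilon\in(0,1)$ and Adam parameters $0\le b_1<\sqrt{b_2}<1$, $\eta>0$, $\delta\ge0$. There are an instance with $d=4$ and an integer $K_0$ such that NPG-HM with $K$ steps of Adam satisfies \eqref{eq:worst} for every $K\ge K_0$, under either output rule. With SGD, $\E J(\theta_T)\to J^*$ on this instance.
\end{theorem}

\subsection{A safe adaptive solver}
Algorithm~\ref{alg} makes two changes. The preconditioner acts on the accumulated gradient, as in dual averaging~\cite{nesterov,duchi}, and the current sample is treated implicitly~\cite{kulis}. This combination is known in online learning~\cite{mcmahan}. What we add is the observation that it cannot reverse the NPG direction. An iteration costs $\calO(d)$ operations when $P_k$ is diagonal.

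\begin{algorithm}[ht]
\caption{Implicit dual averaging for the NPG sub-problem}\label{alg}
\KwIn{Gradient estimate $u$, number of iterations $K$, and $y^0=w^0=0$}
\For{$k=1,\dots,K$}{
Draw a score $x_k$\;
Choose $P_k\succ0$ as any function of $u,x_1,\dots,x_k$, with $P_k\succeq P_{k-1}$ if $k\ge2$\;
Set $\displaystyle y^k=y^{k-1}+u-\frac{x_k^\top P_k^{-1}(y^{k-1}+u)}{1+x_k^\top P_k^{-1}x_k}\,x_k$ and $w^k=P_k^{-1}y^k$\;
}
\KwOut{$w=\frac1K\sum_{k=1}^Kw^k$}
\end{algorithm}

\begin{theorem}\label{thm:safe}
Let Assumption~\ref{ass} hold. For every $K\ge1$ and $u\ne0$, Algorithm~\ref{alg} satisfies $\ip uw>0$ on every sample path. Moreover, for constants $0<h_-\le h_+$, the following hold.
\begin{itemize}
\item[(a)] If $h_-I\preceq P_1\preceq h_+I$, then on every sample path
\[
\ip uw\ge c\,(\|u\|^2+\|w\|^2),\qquad c=\min\Big\{\frac1{4K(h_++M_g)},\frac{h_-}{4K^2}\Big\}.
\]
\item[(b)] If $h_-\sqrt k\,I\preceq P_k\preceq h_+\sqrt k\,I$ for all $k$, then $\E\|w-F^{-1}u\|^2\le C\|u\|^2/\sqrt K$, where $C$ depends only on $h_\pm$, $M_g$ and $\mu_F$.
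\end{itemize}
\end{theorem}

For example, compute Adam's scaling $(\sigma^k+\delta)/\eta$ from $g^1,\dots,g^k$, clip it to $[h_-,h_+]$, and take its running maximum as the diagonal of $P_k/\sqrt k$. Both parts then apply.

For the last result, let $C_H=\Theta(H^2)$ be the constant in Lemma~\ref{lem:feng} below.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{ass} hold. Suppose that, for some $c\in(0,1/2]$ and every input, the output of the solver is square integrable and satisfies
\begin{equation}\label{eq:coer}
\E\ip uw\ge c\,(\|u\|^2+\E\|w\|^2).
\end{equation}
If $\alpha_0\le c/(4\sqrt{C_H})$, then, with $C$ independent of $T$ and $\alpha_0$,
\begin{equation}\label{eq:ascent}
\E J(\theta_T)\ge J(\theta_1)+\frac c2\sum_{t<T}\alpha_t\E\|\nabla J(\theta_t)\|^2-C\alpha_0 .
\end{equation}
If also $J^*-J(\theta_t)\le\varepsilon_0+\|\nabla J(\theta_t)\|/\mu$ along the iterates, for constants $\varepsilon_0\ge0$ and $\mu>0$, then
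\begin{equation}\label{eq:rate}
J^*-\E J(\theta_T)\le\varepsilon_0+\frac{C}{\alpha_0\sqrt T}.
\end{equation}
\end{theorem}

\begin{remark}
Condition \eqref{eq:coer} holds for every $K\ge1$, both for Algorithm~\ref{alg} under Theorem~\ref{thm:safe}(a) and for SGD by \eqref{eq:sgd}. With the largest permitted $\alpha_0$, \eqref{eq:rate} gives sample complexity $\widetilde\calO(\varepsilon^{-2})$. The same logarithm is implicit in \cite{feng} through $H$. The ascent guarantee \eqref{eq:ascent} needs no gradient dominance, so the objection raised in \cite{naskar} does not affect it.
\end{remark}

\section{Proof of Main Theorems}\label{sec:proof}
Both counterexamples belong to one family of MDPs. We describe the family, list the lemmas, and then prove the theorems.

For $h_0\in(0,1)$, let $U$ be an even convex $C^2$ function with $U'(z)=\operatorname{sign}z$ for $|z|\ge h_0$, normalized so that $e^{-U}$ is a density. Let $\xi$ have this density, and let $\Psi$ be its distribution function. Since $|U'|\le1$, we have $\Psi'\le1/2$, and hence
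\begin{equation}\label{eq:unit}
\mathbb P(|U'(\xi)|\ne1)\le h_0 .
\end{equation}

A \emph{location instance} has finitely many states with features $\phi(s)\in\R^d$ that span $\R^d$, and its policy is $a=\ip{\phi(s)}\theta+\xi$. Every state has positive initial probability. One state $s_*$ has initial probability $q$ and feature $\phi_*$. It pays the reward $\mathbf 1\{a>0\}$ and leads to a terminal state, whose feature is zero and whose initial probability is allowed to vanish. All states other than $s_*$ are absorbing and pay nothing.

The score is $x=U'(\xi)\phi(s)$. The visitation distribution gives mass $(1-\gamma)q$ to $s_*$ and mass $\rho(s)$ to every other non-terminal state. The law of $x$ is thus independent of $\theta$, and Assumption~\ref{ass} holds. Furthermore,
\[
J(\theta)=q\,\Psi(\ip{\phi_*}\theta),\qquad J^*=q,\qquad J(0)=q/2 .
\]
The first lemma passes from the sign of the solver's output to the limit of the outer iteration.

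\begin{lemma}\label{lem:outer}
Consider a location instance, let $Z\ge1$, and put $\zeta_-=q\Psi'(Z)/2$. Suppose that, on inputs $u=\zeta\phi_*$ with $\zeta\in\R$, the solver satisfies $|\ip{\phi_*}w|\le W(1+|\zeta|)$ for a constant $W$.
\begin{itemize}
\item If $\sup_{\zeta\in[\zeta_-,q]}\E\ip{\phi_*}w<0$, then $\limsup_T\E J(\theta_T)\le\Psi(1-Z)J^*$.
\item If $\inf_{\zeta\in[\zeta_-,q]}\E\ip{\phi_*}w>0$, then $\liminf_T\E J(\theta_T)\ge\Psi(Z-1)J^*$.
\end{itemize}
\end{lemma}

For the first counterexample, take a scale $X>0$ and set
\[
\ell=\lceil600\Gamma\log(400\Gamma K)\rceil,\qquad n=\lceil200\Gamma K\ell\rceil,\qquad q=h_0=\frac1{800\Gamma K},\qquad\omega=\frac1{50\Gamma}.
\]
Let $e_0,\dots,e_n$ be the standard basis of $\R^{n+1}$. Spread the initial mass $1-q$ uniformly over states indexed by tuples in $\{1,\dots,n\}^\ell$, and put
\begin{equation}\label{eq:inst1}
\phi(i_1,\dots,i_\ell)=X\Big(\omega e_0+\frac1\ell\sum_{r=1}^\ell e_{i_r}\Big),\qquad
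\phi_*=X\Big(e_0+\frac1{100\Gamma n}\sum_{i=1}^ne_i\Big).
\end{equation}
The tuple features span the hyperplane $\{v:v_0=\omega\sum_{i\ge1}v_i\}$, which does not contain $\phi_*$. Hence this is a location instance, and $M_g=2X^2$ is a valid score bound.

\begin{lemma}\label{lem:short}
On the instance \eqref{eq:inst1}, let $u$ be a positive multiple of $\phi_*$ whose $e_0$-coordinate $\bar u$ satisfies
\[
10^4\,\Gamma n\delta\le\bar u\le10^{-6}X^2D/\Gamma^2 .
\]
Every scale-free solver with parameters $(K,\Gamma,\delta)$ and reach $D\ge4\eta_1$ then satisfies $\E\ip uw\le-\bar uD/100$.
\end{lemma}

\begin{remark}
Almost all of $u$ lies on the shared coordinate $e_0$. A scale-free solver nevertheless raises each of the other coordinates at full speed until it is sampled. Each new sample mostly meets coordinates that have risen unchecked, and the solver responds by lowering the shared coordinate.
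\end{remark}

For the second counterexample, take a small $p>0$ and set $q=p^2$ and $h_0=p$. Three states $s_1,s_2,s_3$ have initial probability $p/3$ each, and the terminal state has the remaining mass. The features in $\R^4$ are
\begin{equation}\label{eq:inst2}
\phi_1=X(\tfrac1{10},3,-1,-1),\quad\phi_2=X(\tfrac1{10},-1,3,-1),\quad\phi_3=X(\tfrac1{10},-1,-1,3),\quad\phi_*=Xe_0 .
\end{equation}

\begin{lemma}\label{lem:long}
Let $0\le b_1<\sqrt{b_2}<1$ and $\gamma\in(0,1)$. There are $p>0$ and $K_0$ with the following property. On the instance \eqref{eq:inst2} with $X=1$, Adam with $\eta=1$ and input $u=\bar ue_0$ satisfies $\E\ip{e_0}{w}\le-1$ whenever $K\ge K_0$, $0<\bar u\le1$ and $0\le\delta\le\bar u$, under either output rule. Moreover, $w_0^k\to-\infty$ linearly in $k$ with probability at least $0.9$.
\end{lemma}

The next lemma is a form of the usual regret inequality for dual averaging. We write $\|v\|_P^2=v^\top Pv$.

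\begin{lemma}\label{lem:energy}
Put $P_0=P_1$. The iterates of Algorithm~\ref{alg} satisfy $\|w^k\|\le k\|u\|/\lambda_{\min}(P_1)$ and, for every $v\in\R^d$,
\[
\sum_{k=1}^K\ip{\nabla f_k(w^k)}{w^k-v}\le\frac12\|v\|_{P_K}^2-\frac12\sum_{k=1}^K\|w^k-w^{k-1}\|_{P_{k-1}}^2 .
\]
\end{lemma}

We also quote the following estimates, none of which depends on the solver.

\begin{lemma}[{\cite[Lemmas 4.1--4.3 and 4.9]{feng}}]\label{lem:feng}
Under Assumption~\ref{ass}, $J$ is $L$-smooth and $\|\nabla J^H-\nabla J\|\le G_g\gamma^H$. The error $V_t=\E\|u_t-\nabla J^H(\theta_t)\|^2$ satisfies $V_1\le\nu_g^2$ and
\[
V_{t+1}\le(1-\beta_{t+1})V_t+C_H\,\E\|\theta_{t+1}-\theta_t\|^2+2\beta_{t+1}^2\nu_g^2 .
\]
Here $L$ and $\nu_g$ do not depend on $H$, $G_g^2=\calO(H)$, and $C_H=12L^2+6\nu_h^2$ with $\nu_h^2=\Theta(H^2)$.
\end{lemma}

The last lemma adapts the Lyapunov argument of \cite{fatkhullin,feng} to condition \eqref{eq:coer}.

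\begin{lemma}\label{lem:lyap}
In the setting of Theorem~\ref{thm:rate}, let $\lambda_t=4\alpha_0/(c\beta_t^{1/2})$ and $\Lambda_t=J^*-\E J(\theta_t)+\lambda_{t-1}V_t$. For $t<T$,
\[
\Lambda_{t+1}\le\Lambda_t-\frac{c\alpha_t}2\E\|\nabla J(\theta_t)\|^2-\frac{\lambda_{t-1}V_t}{t+20}+C\alpha_0\beta_t^{3/2}.
\]
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:short}.}
Use the instance \eqref{eq:inst1}, and choose $Z\ge1$ with $\Psi(1-Z)\le\varepsilon$. The interval $[\zeta_-,q]$ does not depend on $X$. The input $\zeta\phi_*$ has $\bar u=\zeta X$. For large $X$, the hypothesis of Lemma~\ref{lem:short} therefore holds for all $\zeta\in[\zeta_-,q]$ and all $D\ge D_{\min}$, which gives $\E\ip{\phi_*}w\le-XD/100$. The output is bounded, so Lemma~\ref{lem:outer} yields \eqref{eq:worst}. For SGD, \eqref{eq:sgd} shows that the second part of Lemma~\ref{lem:outer} applies for every $Z$. Let $Z\to\infty$. \qed

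\paragraph{Proof of Theorem~\ref{thm:long}.}
Use the instance \eqref{eq:inst2} with $p$ from Lemma~\ref{lem:long}, and choose $Z$ as above. Divide the iterates by $\eta$ and the gradients by $\eta X^2$. The run on the input $\zeta\phi_*$ becomes a run with $X=\eta=1$, with $\bar u=\zeta/(\eta X)$, and with $\delta$ replaced by $\delta/(\eta X^2)$. For large $X$, Lemma~\ref{lem:long} applies to all $\zeta\in[\zeta_-,q]$. Both conclusions now follow from Lemma~\ref{lem:outer}, as before. \qed

\paragraph{Proof of Theorem~\ref{thm:safe}.}
Taking $v=0$ in Lemma~\ref{lem:energy} gives
\begin{equation}\label{eq:pos}
K\ip uw\ge\sum_{k=1}^K\ip{x_k}{w^k}^2+\frac12\sum_{k=1}^K\|w^k-w^{k-1}\|_{P_{k-1}}^2 .
\end{equation}
Since $w^1=(P_1+x_1x_1^\top)^{-1}u$, the terms with $k=1$ contribute at least $\frac12u^\top(P_1+x_1x_1^\top)^{-1}u>0$. Under the hypothesis of (a), this is at least $\|u\|^2/(2h_++2M_g)$. We also have $\|w\|^2\le K\sum_k\|w^k-w^{k-1}\|^2$, so the right side of \eqref{eq:pos} is at least $h_-\|w\|^2/(2K)$. Averaging these two bounds proves (a).

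For (b), put $w^*=F^{-1}u$ and $E_k=\E\|w^k-w^*\|_F^2$. Convexity and Young's inequality give
\[
f_k(w^{k-1})-f_k(w^*)\le\tfrac12\|g^k\|_{P_{k-1}^{-1}}^2+\tfrac12\|w^k-w^{k-1}\|_{P_{k-1}}^2+\ip{\nabla f_k(w^k)}{w^k-w^*}.
\]
The left side has mean $E_{k-1}/2$. Moreover, $P_{k-1}\succeq h_-\sqrt{k/2}\,I$ and $\E\|g^k\|^2\le2M_gE_{k-1}+C\|u\|^2$. Summing and applying Lemma~\ref{lem:energy} with $v=w^*$, we obtain
\[
\sum_{k=1}^KE_{k-1}\le C\sqrt K\|u\|^2+\sum_{k=1}^K\frac{2\sqrt2M_g}{h_-\sqrt k}E_{k-1}.
\]
The last coefficient is at most $1/2$ for $k\ge32M_g^2/h_-^2$. The earlier terms sum to at most $C\|u\|^2$, by the norm bound in Lemma~\ref{lem:energy}. Hence $\sum_{k<K}E_k\le C\sqrt K\|u\|^2$. Apply this to the run extended by one step, with $P_{K+1}=\sqrt{1+1/K}\,P_K$. Jensen's inequality and $F\succeq\mu_FI$ then give (b). \qed

\paragraph{Proof of Theorem~\ref{thm:rate}.}
Summing Lemma~\ref{lem:lyap} gives \eqref{eq:ascent}, because $\lambda_0V_1\le C\alpha_0$ and $\sum_t\beta_t^{3/2}<\infty$.

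For \eqref{eq:rate}, put $\Delta_t=J^*-\E J(\theta_t)-\varepsilon_0$. By Jensen's inequality and completion of the square,
\[
\frac{c\alpha_t}2\E\|\nabla J(\theta_t)\|^2\ge\frac{c\mu^2\alpha_t}2\max\{\Delta_t,0\}^2\ge\frac{\Delta_t}{t+20}-\frac1{2c\mu^2\alpha_t(t+20)^2}.
\]
Since $\alpha_0$ is bounded above, Lemma~\ref{lem:lyap} now yields
\[
(t+20)(\Lambda_{t+1}-\varepsilon_0)\le(t+19)(\Lambda_t-\varepsilon_0)+\frac C{\alpha_0\sqrt t}.
\]
Sum over $t<T$ and use $\Delta_T\le\Lambda_T-\varepsilon_0$. \qed

\section{Conclusions}\label{sec:con}
Replacing SGD by Adam in the NPG sub-problem can make NPG-HM minimize the return, with either a small or a large inner budget. For budgets that are small relative to the dimension, the standard convergent variants fail as well. Implicit dual averaging keeps the adaptive scaling and excludes the reversal.

The negative results are worst-case statements with unoptimized constants, and they do not dispute the MuJoCo results of \cite{feng}. They concern solvers restarted from zero at each outer iteration, as in the analysis of \cite{feng}. Warm-started solvers remain to be studied. It would also be useful to measure how often $\ip uw$ is negative when neural policies are trained.

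\section{Proofs of Technical Lemmas}\label{sec:lem}
\subsection{Proof of Lemma~\ref{lem:outer}}
Put $z_t=\ip{\phi_*}{\theta_t}$. Only trajectories that start at $s_*$ earn a reward, and on them only the first score is nonzero. Therefore
\[
\mathbf g=r^0U'(\xi^0)\phi_*,\qquad\mathbf H=r^0\big(U'(\xi^0)^2-U''(\xi^0)\big)\phi_*\phi_*^\top,
\]
where $\xi^0$ is the noise in the first action. It follows that $u_t=\zeta_t\phi_*$ for scalars $\zeta_t$. We have $J^H=J$, so by unbiasedness the error $\epsilon_t=\zeta_t-q\Psi'(z_t)$ obeys
\begin{equation}\label{eq:err}
\epsilon_t=(1-\beta_t)\epsilon_{t-1}+\chi_t,\qquad|\chi_t|\le2\beta_t+C|z_t-z_{t-1}|,
\end{equation}
where the $\chi_t$ are martingale differences.

Fix $t_0$ and let $T\to\infty$. Up to time $t_0$, the $\zeta_t$ are bounded by a deterministic constant. Since $\alpha_0\to0$, we have $\max_{t\le t_0}|z_t|\to0$ uniformly over sample paths. Squaring \eqref{eq:err} and using induction then gives $\E\epsilon_{t_0}^2\le C/t_0+o(1)$.

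Let $t_1$ be the first $t\ge t_0$ with $|\epsilon_t|>\zeta_-$. For $t_0\le t<t_1$, we have $|\zeta_t|\le q$, and hence $|z_{t+1}-z_t|\le2W\alpha_t$. The martingale $S_t=\sum_{t_0<j\le t\wedge t_1}\chi_j$ therefore satisfies
\[
\E S_T^2\le C/t_0+C\alpha_0^2\log T=C/t_0+o(1).
\]
Summation by parts in \eqref{eq:err} gives $|\epsilon_t|\le|\epsilon_{t_0}|+2\max_{j\le t}|S_j|$ for $t_0\le t\le t_1$. By Doob's inequality, $\mathbb P(t_1\le T)\le C/t_0+o(1)$.

Write $z_{t+1}-z_t$ as the drift $\alpha_t\E[\ip{\phi_*}{w_t}\mid u_t]$ plus a martingale difference. These differences, summed from $t_0$ and stopped at $t_1\wedge T$, have total variance $\calO(\alpha_0^2\log T)=o(1)$. Thus, with probability $1-C/t_0-o(1)$, all of the following hold: $t_1>T$, all partial sums of these differences have modulus at most $1/4$, every step of $z_t$ has length at most $1/4$, and $|z_{t_0}|\le1/4$.

Assume the first hypothesis and work on this event. Whenever $t\ge t_0$ and $|z_t|\le Z$, we have $\zeta_t\in[\zeta_-,q]$. The drift is then at most $-c'\alpha_t$ for a constant $c'>0$. Consider the maximal time intervals in $[t_0,T]$ on which $z_t>-Z$. The first starts at a value at most $1/4$, and each later one starts at a value at most $-Z+1/4$. By induction, $z_t$ exceeds the starting value of its interval by at most $1/2$. In particular it stays below $Z$, so the drift stays negative throughout. The first interval ends before $T$, because $\sum_{t_0\le t<T}\alpha_t\to\infty$. Hence $z_T\le1-Z$.

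Letting $T\to\infty$ and then $t_0\to\infty$ proves the first claim. The second follows by applying the preceding paragraph to $-z_t$. \qed

\subsection{Proof of Lemma~\ref{lem:short}}
Call an index $i\ge1$ \emph{used} at step $k$ if it occurs in a tuple sampled before step $k$. At most a fraction $K\ell/n\le1/(200\Gamma)$ of the indices are ever used. Let $\mathcal G$ be the event that every sample is a tuple state, has $|U'(\xi)|=1$, and has at most $\ell/(100\Gamma)$ used entries. By \eqref{eq:unit} and the Chernoff bound,
\[
\mathbb P(\mathcal G^c)\le2Kq+Ke^{-\ell/(600\Gamma)}\le\frac1{200\Gamma}.
\]

Work on $\mathcal G$. An index that is unused at step $k$ has so far seen only the constant gradient $-\bar u/(100\Gamma n)$, whose modulus is at least $100\delta$. Its coordinate $w_i^{k-1}$ thus lies in $[0.99D_{k-1},D_{k-1}]$. Every coordinate has modulus at most $\Gamma D_{k-1}$. So the used entries change the mean over the sampled tuple by at most $0.02D_{k-1}$, and $|\omega w_0^{k-1}|\le0.02D_{k-1}$. With $G=\omega X^2$, we conclude that
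\begin{equation}\label{eq:g0}
0.95\,GD_{k-1}-\bar u\le g_0^k\le1.04\,GD_{k-1}-\bar u\qquad(1\le k\le K).
\end{equation}

Both $a_{kj}$ and $D_{j-1}$ are nondecreasing in $j$, and $j\mapsto D_j$ is concave with $D_0=0$. Chebyshev's sum inequality therefore gives
\[
\sum_{j\le k}a_{kj}D_{j-1}\ge\frac1k\sum_{j\le k}D_{j-1}\ge\frac12D_{k-1}.
\]
Put $R=40\bar u/G$. If $D_{k-1}\ge R$, then \eqref{eq:g0} and $\delta\le\bar u$ imply
\[
m_0^k\ge0.45\,GD_{k-1},\qquad\sigma_0^k+\delta_k\le1.065\,GD_{k-1},
\]
so $w_0^k-w_0^{k-1}\le-0.4\eta_k$.

The first step raises $w_0$ by at most $\eta_1$. Each step $k\ge2$ with $D_{k-1}<R$ raises it by at most $\Gamma\eta_k$, and these $\eta_k$ sum to at most $R$ because $\eta_k\le\eta_{k-1}$. Hence
\[
w_0^k\le1.4\eta_1-0.4D_k+1.4\Gamma R\qquad(0\le k\le K).
\]
We have $\eta_1\le D/4$ and $1.4\Gamma R=2800\Gamma^2\bar u/X^2\le0.01D$. Under either output rule, the $e_0$-coordinate of $w$ is thus at most $-0.04D$. The other coordinates contribute at most $0.01\bar uD$ to $\ip uw$, so $\ip uw\le-0.03\bar uD$ on $\mathcal G$.

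Off $\mathcal G$, we have $\ip uw\le2\Gamma\bar uD$. Altogether,
\[
\E\ip uw\le(-0.03\cdot0.995+0.01)\,\bar uD\le-\bar uD/100.\qed
\]

\subsection{Proof of Lemma~\ref{lem:long}}
Let $\Gamma$ be a bound for Adam that is valid for all $K$. Call a step an \emph{event} if its state is not terminal. Events occur independently with probability $\bar p\in[p,2p]$, and $N_k$ denotes their number up to step $k$. An event is \emph{regular} if its state is one of $s_1,s_2,s_3$ and $|U'(\xi)|=1$. A given event is irregular with probability at most $2p$.

\paragraph{Step 1: an isolated event moves every coordinate by nearly the same amount.}
Expanding the numerators of Adam gives
\[
w_i^K=\sum_{l\le K}I_i^{l,K},\qquad I_i^{l,K}=-g_i^l\sum_{k=l}^K\frac{a_{kl}}{\sigma_i^k+\delta}.
\]
We call $I^{l,K}$ the \emph{impulse} of step $l$. Each entry has the sign of $-g_i^l$, and its modulus is nondecreasing in $K$. Since $\sigma_i^k\ge\sqrt{a'_{kl}}\,|g_i^l|$,
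\begin{equation}\label{eq:imp}
|I_i^{l,K}|\le\frac A{1-b_1^l},\qquad A:=\frac{1-b_1}{\sqrt{1-b_2}\,(1-b_1/\sqrt{b_2})}.
\end{equation}
The steps that are not events have gradient $-\bar ue_0$. Their impulses add up to $B_Ke_0$, where
\begin{equation}\label{eq:B}
0\le B_k-B_{k-1}\le\min\{\Gamma,1/\sigma_0^k\}.
\end{equation}

Put $Q=12800$. Given an integer $k_1$, call an event $l\ge k_1$ \emph{isolated} if no other event lies in $[l-k_1,l+k_1]$. Suppose that such an event satisfies
\begin{equation}\label{eq:dom}
|g_i^l|\ge g_{\min}\qquad\text{and}\qquad|g_i^j|\le Q|g_i^l|\quad\text{for all }j<l.
\end{equation}
Then, for $l\le k\le l+k_1$, we have $a'_{kl}\ge(1-b_2)b_2^{k_1}$ and
\[
(\sigma_i^k)^2\le a'_{kl}(g_i^l)^2\Big(1+\frac{Q^2b_2^{k_1}}{1-b_2}\Big)+1 .
\]
As $k_1\to\infty$, the sum $\sum_{k=l}^{l+k_1}a_{kl}/\sqrt{a'_{kl}}$ tends to $A$, uniformly in $l\ge k_1$. Recall also that $\delta\le1$. We can therefore fix $k_1$ and then $g_{\min}\ge1$, depending only on $b_1$ and $b_2$, with two properties:
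\begin{itemize}
\item $|I_i^{l,K}|\le1.001A$ for every $l\ge k_1$;
\item $|I_i^{l,K}|\ge0.999A$ for every isolated event satisfying \eqref{eq:dom} and every $K\ge l+k_1$.
\end{itemize}

\paragraph{Step 2: the margins $\ip{\phi_i}{w^k}$ stay positive.}
The inner product $\ip{\phi_i}{\operatorname{sign}\phi_j}$ equals $5.1$ if $i=j$ and $-2.9$ otherwise. Consider a regular isolated event at $s_j$ whose gradient has the signs of $\phi_j$ and satisfies \eqref{eq:dom} in every coordinate. By the time of the next event, its impulse contributes at least $-5.11A$ to margin $j$ and at least $2.89A$ to each of the other two. Any event after step $k_1$ contributes at least $-5.11A$ to each margin.

Call the $r$th event \emph{flawed} if it is irregular or if the next event follows within $k_1$ steps. Each flaw prevents at most two events, the $r$th and the next, from being regular and isolated. To account for this, define
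\[
Y_{i,r}=A\big(2.89-8\cdot\mathbf 1\{\text{event }r\text{ is at }s_i\}-16\cdot\mathbf 1\{\text{event }r\text{ is flawed}\}\big).
\]
These variables are independent and identically distributed in $r$. A flaw has probability at most $2p(1+k_1)$, which is at most $10^{-3}$ for small $p$. In that case $\E Y_{i,r}\ge0.2A$. By Hoeffding's inequality and a union bound, there is an absolute constant $C_0$ such that, with probability at least $0.95$,
\begin{equation}\label{eq:walk}
\sum_{r\le N}Y_{i,r}\ge A(N/10-C_0)\qquad\text{for all }N\ge0\text{ and }i=1,2,3.
\end{equation}
Fix an integer $k_0\ge\max\{k_1,40C_0A,800g_{\min}\}$, and decrease $p$ so that $2pk_0\le0.05$. Let $\mathcal G$ be the set of sample paths on which \eqref{eq:walk} holds and the first $k_0$ steps contain no event. Then $\mathbb P(\mathcal G)\ge0.9$. On $\mathcal G$ we have $B_{k_0}\ge k_0/2$, because $\delta\le\bar u$.

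We claim that, on $\mathcal G$, the gradient of every regular event has the signs of its feature and satisfies \eqref{eq:dom} in every coordinate. Suppose this holds for the events before an event $l$, and put $\Sigma=B_{l-1}+AN_{l-1}\ge400g_{\min}$. By \eqref{eq:walk},
\[
\ip{\phi_i}{w^{l-1}}\ge\frac{B_{l-1}}{10}+\sum_{r\le N_{l-1}}Y_{i,r}\ge\frac\Sigma{10}-C_0A\ge\frac\Sigma{20}\qquad(i=1,2,3).
\]
If $l$ is regular, then $g_0^l\ge\Sigma/200-1\ge\Sigma/400$. Its other entries have the signs of the feature and modulus at least $\Sigma/20$. All coordinates of all earlier iterates have modulus at most $2\Sigma$. So all earlier gradient entries have modulus at most $3\cdot5.1\cdot2\Sigma+1\le32\Sigma$. This gives \eqref{eq:dom} and completes the induction. In particular,
\begin{equation}\label{eq:grow}
g_0^l\ge AN_{l-1}/400\qquad\text{at every regular event, on }\mathcal G.
\end{equation}

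\paragraph{Step 3: the long-run drift.}
Fix $\epsilon>0$. Choose $k_2$ so that, with probability at least $1-\epsilon$, a window of $k_2$ steps contains both a regular event and a sample at $s_*$ with $|U'(\xi)|=1$. Call step $k$ \emph{exceptional} if $k<k_2$ or if the window ending at $k$ lacks one of the two. Almost surely, at most $\epsilon K+o(K)$ of the first $K$ steps are exceptional. Put $g'=\epsilon^{-1}((1-b_2)b_2^{k_2})^{-1/2}$. By \eqref{eq:B},
\begin{equation}\label{eq:supp}
B_k-B_{k-1}\le\epsilon\qquad\text{if the window ending at }k\text{ contains a step }j\text{ with }|g_0^j|\ge g'.
\end{equation}

On $\mathcal G$, \eqref{eq:grow} shows that \eqref{eq:supp} applies at all sufficiently late non-exceptional steps. Hence $B_K\le(1+\Gamma)\epsilon K+o(K)$. Asymptotically, at least a fraction $0.998$ of the events are regular and isolated, and each of those lowers $w_0$ by at least $0.999A$. Thus
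\begin{equation}\label{eq:onG}
w_0^K\le\big(-0.9A\bar p+(1+\Gamma)\epsilon\big)K+o(K)\qquad\text{almost surely on }\mathcal G.
\end{equation}

On an arbitrary path, put $R=g'+1+\Gamma k_2$, and let $k'$ be the last $k\le K$ with $w_0^k\le R$. If $k\in(k',K]$ is not exceptional, its window contains a sample $j$ at $s_*$ with $g_0^j=w_0^{j-1}-\bar u\ge g'$, so \eqref{eq:supp} applies again. Bounding the impulses of all events by \eqref{eq:imp}, we obtain
\begin{equation}\label{eq:offG}
w_0^K\le\big(A\bar p+(1+\Gamma)\epsilon\big)K+o(K)\qquad\text{almost surely}.
\end{equation}

The set $\mathcal G$ and the $o(K)$ terms in \eqref{eq:onG} and \eqref{eq:offG} depend only on the samples, and not on $\bar u$ or $\delta$. Since $|w_0^K|\le\Gamma K$, Fatou's lemma followed by $\epsilon\to0$ gives
\[
\limsup_{K\to\infty}\ \sup_{\bar u,\delta}\frac{\E w_0^K}K\le-0.9\cdot0.9A\bar p+0.1A\bar p<0 .
\]
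So $\E w_0^K\to-\infty$ uniformly in $(\bar u,\delta)$, and the same holds for the averaged iterate. The linear divergence on $\mathcal G$ follows from \eqref{eq:onG}. \qed

\subsection{Proof of Lemma~\ref{lem:energy}}
The update of Algorithm~\ref{alg} is equivalent to $(P_k+x_kx_k^\top)w^k=P_{k-1}w^{k-1}+u$, that is,
\[
-\nabla f_k(w^k)=P_kw^k-P_{k-1}w^{k-1}.
\]
Taking the inner product with $w^k$ and using $P_k\succeq P_{k-1}$ gives
\[
-\ip{\nabla f_k(w^k)}{w^k}\ge\tfrac12\|w^k\|_{P_k}^2-\tfrac12\|w^{k-1}\|_{P_{k-1}}^2+\tfrac12\|w^k-w^{k-1}\|_{P_{k-1}}^2 .
\]
Sum over $k$. The stated inequality follows because
\[
-\sum_{k\le K}\ip{\nabla f_k(w^k)}v=\ip{P_Kw^K}v\le\tfrac12\|w^K\|_{P_K}^2+\tfrac12\|v\|_{P_K}^2 .
\]
The update also gives $\|w^k\|_{P_k}^2\le\ip{P_{k-1}w^{k-1}+u}{w^k}$. By the Cauchy--Schwarz inequality,
\[
\|w^k\|_{P_k}\le\|w^{k-1}\|_{P_{k-1}}+\|u\|/\sqrt{\lambda_{\min}(P_1)},
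\]
and the norm bound follows by induction. \qed

\subsection{Proof of Lemma~\ref{lem:lyap}}
Let $v_t=u_t-\nabla J(\theta_t)$. We have $\ip{v_t}{w_t}\le\frac c2\|w_t\|^2+\frac1{2c}\|v_t\|^2$ and $\|u_t\|^2\ge\frac12\|\nabla J(\theta_t)\|^2-\|v_t\|^2$. Together with \eqref{eq:coer} and $c\le1/2$, these give
\[
\E\ip{\nabla J(\theta_t)}{w_t}\ge\frac c2\E\|\nabla J(\theta_t)\|^2+\frac c2\E\|w_t\|^2-\frac1c\E\|v_t\|^2 .
\]
By Lemma~\ref{lem:feng} and the choice of $H$, we have $\E\|v_t\|^2\le2V_t+C\beta_t$ for $t\le T$. Since $J$ is $L$-smooth and $\alpha_t\le c/(2L)$,
\[
\E J(\theta_{t+1})\ge\E J(\theta_t)+\frac{c\alpha_t}2\E\|\nabla J(\theta_t)\|^2+\frac{c\alpha_t}4\E\|w_t\|^2-\frac{2\alpha_t}cV_t-C\alpha_t\beta_t .
\]
Subtract this from $J^*$ and add $\lambda_t$ times the recursion of Lemma~\ref{lem:feng}. The coefficient of $\E\|w_t\|^2$ is
\[
\lambda_tC_H\alpha_t^2-\frac{c\alpha_t}4=\Big(\frac{4\alpha_0^2C_H}c-\frac c4\Big)\alpha_t\le0 .
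\]
Put $N=t+20$. Then $\beta_{t+1}\ge19/N$ and $2\alpha_t/c=10\lambda_t/N$, so the coefficient of $V_t$ is at most
\[
\lambda_t(1-9/N)\le\lambda_t(1-1/N)^{3/2}=\lambda_{t-1}(1-1/N).
\]
The remaining terms are $C\alpha_t\beta_t+2\lambda_t\beta_{t+1}^2\nu_g^2\le C\alpha_0\beta_t^{3/2}$. \qed

\begin{thebibliography}{99}
\small
\bibitem{agarwal} A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 22, 2021.
\bibitem{dasgupta} S. Dasgupta and C. R. Johnson, Jr. Some comments on the behavior of sign-sign adaptive identifiers. \emph{Systems \& Control Letters}, 7, 1986.
\bibitem{dereich} S. Dereich, T. Do, A. Jentzen, and P. von Wurstemberger. Adam symmetry theorem: Characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675, 2025.
\bibitem{duchi} J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 12, 2011.
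\bibitem{fatkhullin} I. Fatkhullin, A. Barakat, A. Kireeva, and N. He. Stochastic policy gradient methods: Improved sample complexity for Fisher-non-degenerate policies. \emph{ICML}, 2023.
\bibitem{feng} J. Feng, K. Wei, and J. Chen. Global convergence of natural policy gradient with Hessian-aided momentum variance reduction. arXiv:2401.01084, 2024.
\bibitem{kakade} S. M. Kakade. A natural policy gradient. \emph{NeurIPS}, 2001.
\bibitem{karimireddy} S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. \emph{ICML}, 2019.
\bibitem{adam} D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. \emph{ICLR}, 2015.
\bibitem{kulis} B. Kulis and P. L. Bartlett. Implicit online learning. \emph{ICML}, 2010.
\bibitem{liu} Y. Liu, K. Zhang, T. Ba\c{s}ar, and W. Yin. An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods. \emph{NeurIPS}, 2020.
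\bibitem{mcmahan} H. B. McMahan. A unified view of regularized dual averaging and mirror descent with implicit updates. arXiv:1009.3240, 2010.
\bibitem{mondal} W. U. Mondal and V. Aggarwal. Improved sample complexity analysis of natural policy gradient algorithm with general parameterization for infinite horizon discounted reward Markov decision processes. \emph{AISTATS}, 2024.
\bibitem{naskar} A. Naskar, N. Saxena, S. Ganesh, W. U. Mondal, and V. Aggarwal. Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization. arXiv:2612.38297, 2026.
\bibitem{nesterov} Y. Nesterov. Primal-dual subgradient methods for convex problems. \emph{Mathematical Programming}, 120, 2009.
\bibitem{reddi} S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. \emph{ICLR}, 2018.
\bibitem{sethares} W. A. Sethares, I. M. Y. Mareels, B. D. O. Anderson, C. R. Johnson, Jr., and R. R. Bitmead. Excitation conditions for signed regressor least mean squares adaptation. \emph{IEEE Transactions on Circuits and Systems}, 35, 1988.
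\bibitem{wang} R. Wang and D. Klabjan. Divergence results and convergence of a variance reduced version of ADAM. arXiv:2210.05607, 2022.
\bibitem{wilson} A. C. Wilson, R. Roelofs, M. Stern, N. Srebro, and B. Recht. The marginal value of adaptive gradient methods in machine learning. \emph{NeurIPS}, 2017.
\bibitem{zhang} Y. Zhang, B. Li, C. Chen, Z.-Q. Luo, and R. Sun. Adam converges without any modification on update rules. arXiv:2603.02092, 2026.
\end{thebibliography}
\end{document}
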